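# Finding all informational cores with a subcubic number of evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex is a subsystem that is harder to split than every larger subsystem, where the cost of a split is measured by an information loss function such as mutual information. Hierarchical Partitioning for Complex search (HPC), due to Kitazono, Kanai and Oizumi, finds all complexes of an $N$-element system with $O(N^4)$ evaluations of the loss. Recent algorithms for submodular minimization reduce this to $\tilde O(N^3)$. We give a randomized algorithm that finds all complexes exactly, with probability at least $1-1/N$, using $\tilde O(N^{11/4})$ evaluations in expectation and polynomially many exact arithmetic operations. It applies to every symmetric, monotone loss that is submodular on the bipartitions of each subsystem. This class includes mutual information and all symmetrized submodular functions. The bound does not depend on the values of the loss. The main tool finds a cut at least as good as every cut with a side of size at most $k$, using $\tilde O(nk^4)$ expected evaluations in a subsystem of size $n$.

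## Author summary

Cores of a network can be found by repeatedly cutting it at its weakest link. This is slow when each cut removes only a few elements, because every cut requires a new global optimization. We show that small pieces can be found much more cheaply, and that a long sequence of such cuts can be checked with a few global optimizations. The improvement is asymptotic, and we report no experiments.

## 1 Introduction

Kitazono, Kanai and Oizumi [1] showed that every complex appears when a system is divided recursively at minimum information partitions (MIPs). Their algorithm computes $N-1$ MIPs, each with $O(N^3)$ evaluations by Queyranne's algorithm [2].

A single MIP can now be found faster. Isolating cuts [3–5] reduce the problem to polylogarithmically many submodular minimizations. Each of these takes $O(N^2\log N)$ evaluations, with exponential additional time by Jiang [6] and with polynomial additional time by Ene and Nguyen [7]. HPC can therefore be run with $\tilde O(N^3)$ evaluations, where $\tilde O$ hides powers of $\log N$. This is the best bound we know of that follows from earlier work. It still pays for one global optimization per element.

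In this paper, we reduce the number of global MIP computations enough to obtain the bound $\tilde O(N^{11/4})$ (Theorem 14). The loss may take arbitrary real values.

The closest earlier work concerns graphs. Chechik et al. [8] and Nalam and Saranurak [9] accelerate recursive minimum cut, at a given threshold, by searching separately for small cuts. We follow this strategy, including the use of extreme sets in [9]. Their searches explore edges, which a general loss function does not have. We also need all thresholds simultaneously.

Our search builds on the sparse submodular minimization of Graur, Jiang and Sidford [10]. From there we take multiplicative weights over sparse sets, the sampling of greedy vectors by binary search, and a submodular extension that respects implications between elements. Such implications and extensions were used earlier in [11, 12]. Keeping one potential while implications accumulate has a counterpart in [7]. The result of [10] assumes that a sparse minimizer exists, and it would have to be applied separately for each guessed element of the cut. The search below needs no such assumption and handles all guesses together.

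Section 2 develops the search and its use in hierarchical partitioning. Section 3 proves the main theorem and applies it to a causal loss function. Section 4 discusses limitations.

## 2 Methods

### 2.1 Outline of important concepts

**Height.** Each undecided element performs a random walk driven by its marginal value. It is accepted if it rises far enough, and rejected if it sinks far enough or moves for too long.

**Implication.** An element can hover because it is useful only together with other elements. We record this by arcs. One random threshold controls all arcs added in a step, which keeps the probability of a wrong arc small.

**Record.** A cut in the hierarchy has to be an MIP only if its value exceeds the values of all cuts above it. We call such a cut a record. Several records can be checked together by binary search.

### 2.2 Information loss function and complex

Let $V$ be a system of $N\ge2$ elements. We write $A+u$ and $A-u$ for adding and removing an element, and $y(A)=\sum_{u\in A}y_u$ for a vector $y$.

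**Definition 1 (Admissible loss).** *A real function $g(A;B)$ of disjoint subsets of $V$ is admissible if $g(A;B)=g(B;A)$, if it is nondecreasing in each argument, and if $g_S(A)=g(A;S\setminus A)$ is submodular on $2^S$ for every $S\subseteq V$.*

For submodular $f$, the loss $f(A)+f(B)-f(A\cup B)$ is admissible [1]. Taking $f$ to be entropy gives mutual information.

A *cut* of $S$ is a partition into two nonempty sides, and its value is the loss between them. Let $\kappa(S)$ be the minimum value of a cut. A cut attaining it is an MIP. Let $\kappa_k(S)$ be the minimum over cuts with a side of size at most $k$, so that $\kappa_\infty=\kappa$.

**Definition 2 (Complex).** *A set $S$ with $|S|\ge2$ is a complex if $\kappa(S)>0$ and $\kappa(S)>\kappa(S')$ for every $S'\supsetneq S$.*

The main complexes are the complexes that contain no other complex [1, Lemma 4].

We use two results from the literature.

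- A submodular function on $n$ elements can be minimized with $O(n^2\log n)$ evaluations and polynomially many exact arithmetic operations [7].
- Given such an algorithm, a minimum cut of a symmetric submodular function can be found with constant probability at $O(\log^2n)$ times its cost [4, Theorem 1.2].

By repetition, an MIP of an $n$-element subsystem can thus be found with $\tilde O(n^2)$ evaluations and error probability $N^{-c}$, for any fixed $c$. We call this a *global search*.

### 2.3 Implications and the surrogate function

In Sections 2.3 and 2.4, $h$ is an arbitrary submodular function on a set $U$.

**Definition 3.** *A set $X\subseteq U$ is attracted if $h(X)<h(A)$ for every $A\subsetneq X$. It is repelled if $h(U\setminus X)<h(U\setminus A)$ for every $A\subsetneq X$.*

We maintain a set $C$ of accepted elements and a set $R$ of undecided elements. All other elements are rejected. We also maintain a directed graph on $R$ and numbers $a_u\ge0$ for $u\in R$. Initially $C=\emptyset$, $R=U$, there are no arcs, and $a_u=\max\{0,h(\{u\})-h(\emptyset)\}$.

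A subset of $R$ is *closed* if no arc leaves it. Let $A^\circ$ be the largest closed subset of $A$. Let $\operatorname{cl}(p)$ be the set reachable from $p$, including $p$, and let $K_p$ be the strongly connected component of $p$. We keep the invariant

$$h(C\cup B)-h(C\cup A)\le a(B\setminus A)\quad\text{for all closed }A\subseteq B. \tag{1}$$

It holds initially by submodularity. It is equivalent to nonnegativity of all the *surpluses*

$$e(K_p)=a(K_p)-\big[h(C\cup \operatorname{cl}(p))-h(C\cup(\operatorname{cl}(p)\setminus K_p))\big].$$

Indeed, one can pass from $A$ to $B$ through closed sets by adding one component at a time, and apply submodularity to each addition.

We use four operations:

- Add an arc.
- Accept $\operatorname{cl}(u)$.
- Reject all elements from which $u$ is reachable.
- *Refresh* $p$, replacing $a_p$ by $\max\{0,a_p-e(K_p)\}$.

After any of the first three, each inequality in (1) is one that held before. A refresh keeps all surpluses nonnegative, and afterwards either $a_p=0$ or $e(K_p)=0$.

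Define the surrogate function on $2^R$ by

$$F(A)=h(C\cup A^\circ)-h(C)+a(A\setminus A^\circ),$$

and write $F(u\mid A)=F(A+u)-F(A)$. Evaluating $F$ takes $O(1)$ evaluations of $h$.

**Lemma 4.** *The function $F$ is submodular, and $F(u\mid A)\le a_u$. We have $F(A)\ge h(C\cup A^\circ)-h(C)$, with equality for closed $A$. Moreover, $F(p\mid \operatorname{cl}(p)-p)=a_p-e(K_p)$.*

*Proof.* On closed sets, $G(A)=h(C\cup A)-a(A)$ is submodular, and it is nonincreasing by (1). We have $F(A)=G(A^\circ)+a(A)-h(C)$. The first two claims follow from $(A\cap B)^\circ=A^\circ\cap B^\circ$, $(A\cup B)^\circ\supseteq A^\circ\cup B^\circ$ and $(A+u)^\circ\supseteq A^\circ$. The third follows from $a\ge0$, and the last from $(\operatorname{cl}(p)-p)^\circ=\operatorname{cl}(p)\setminus K_p$. □

Given an ordering of $R$, let $P_u$ be the set of predecessors of $u$, and put

$$y_u=F(u\mid P_u),\qquad m_u=a_u-y_u\ge0,\qquad \delta(A)=F(A)-y(A).$$

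For every prefix $P$ and every $A\subseteq R$, submodularity and telescoping give $y(P)=F(P)$ and

$$y(A\setminus P)\le F(A)-F(A\cap P),\qquad y(P\setminus A)\ge F(A\cup P)-F(A). \tag{2}$$

In particular, $\delta(A)\ge0$.

Write $X_R=X\cap R$. An attracted set $X$ is *intact* if none of its elements is rejected and $X_R$ is closed. A repelled set $X$ is *intact* if none of its elements is accepted and $R\setminus X$ is closed.

**Lemma 5.** *Let $X$ be intact and let $P$ be a prefix.*

*(a) If $X$ is attracted, then $F(X_R)\le0$ and $y(X_R\setminus P)\le0$. If also $X_R\ne\emptyset$, then $y(X_R)<0$.*

*(b) If $X$ is repelled, then $y(X_R\cap P)\ge0$ and $\delta(R\setminus X)\le y(X_R)$.*

*Proof.* (a) For $A\subsetneq X_R$, Lemma 4 and submodularity give

$$F(X_R)-F(A)\le h(C\cup X)-h(C\cup A^\circ)\le h(X)-h((C\cap X)\cup A^\circ)<0.$$

Now use the first inequality of (2).

(b) Put $Z=R\setminus X$. If $Z\subseteq B\subseteq R$, then $Z\subseteq B^\circ$, and

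$$F(B)-F(Z)\ge h(C\cup B^\circ)-h(C\cup Z)\ge h((U\setminus X)\cup B^\circ)-h(U\setminus X)\ge0.$$

The second inequality of (2) gives the first claim. Finally, $\delta(Z)=F(Z)-F(R)+y(X_R)\le y(X_R)$. □

We next give weights to possible arcs. Let the ordering be $u_1,u_2,\dots$ and let $p=u_j$. For $0\le i<j$, set

$$r_i=\max\big\{y_p,\ F\big(p\mid(\operatorname{cl}(p)-p)\cup\{u_1,\dots,u_i\}\big)\big\}.$$

This sequence is nonincreasing and ends at $y_p$. Put $w(p,u_i)=r_{i-1}-r_i$ for $1\le i<j$, and $w(p,u)=0$ for all other $u$. Note that $w(p,u)=0$ for $u\in\operatorname{cl}(p)$. By Lemma 4,

$$m_p-e(K_p)\le\sum_uw(p,u)\le m_p. \tag{3}$$

**Lemma 6.** *If $Z$ is closed and $p\in Z$, then $\sum_{u\notin Z}w(p,u)\le\delta(Z)$.*

*Proof.* Let $u\notin Z$ precede $p$, and put $B=(\operatorname{cl}(p)-p)\cup P_u$. Since $P_u\subseteq B$ and $B+p\subseteq P_u\cup Z$,

$$w(p,u)\le F(p\mid B)-F(p\mid B+u)=F(u\mid B)-F(u\mid B+p)\le y_u-F(u\mid P_u\cup Z).$$

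The last expression is nonnegative for every $u\in R\setminus Z$. Its sum over these $u$ is $y(R\setminus Z)-F(R)+F(Z)=\delta(Z)$. □

### 2.4 A random walk for small sets

#### 2.4.1 The procedure

Fix integers $n\ge\max\{2,|U|\}$ and $1\le k\le n$. Put

$$L=20\lceil\log_2n\rceil,\quad \theta=\frac1{5k^2L^3},\quad \tau=\theta^{-2},\quad \rho=\frac{\theta}{kL^2},\quad q=1+\theta,\quad \beta=1-\theta^2.$$

We will use $q^{1/\theta}\ge2$ and $\beta^\tau\ge1/4$.

Each element $u$ has a height $x_u$ and a count $d_u$, both initially zero. An *up-move* adds 1 to $x_u$. A *down-move* subtracts 1 from $x_u$ and adds 1 to $d_u$. Decided elements keep their last values. The procedure has two modes.

| Mode | Key $z_u$ | Ceiling | Floor |
|---|---|---|---|
| Separate | $\beta^{d_u}(q^{x_u}-q^{-x_u-1})$ | $L/\theta$ | $-L/\theta$ |
| Minimize | $\beta^{d_u}q^{x_u}$ | $2kL^2/\theta$ | $-4k^2L^2/\theta$ |

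**Algorithm 1.** Repeat the following step.

1. Order $R$ by decreasing key. Put $M=a(R)+m(R)$. If $M=0$, record $C$ and stop.
2. Draw $s$ uniformly from $(0,M/\rho)$. List all pairs $(p,u)$ with $w(p,u)>s$.
3. Choose one move: an up-move of $u$ with probability $m_u/M$, or a down-move of $u$ with probability $a_u/M$. In mode Minimize, if it is an up-move of $u$, record $C\cup(P_u+u)^\circ$.
4. Add the listed pairs as arcs, make the move, and refresh the moved element $u$.
5. If $x_u$ is at the ceiling, accept $\operatorname{cl}(u)$. If $x_u$ is at the floor or $d_u=\tau$, reject all elements from which $u$ is reachable.

Mode Separate returns $C$. Mode Minimize returns a recorded set with the smallest value of $h$.

The expected change of $x_u$ in a step is $-y_u/M$. A pair $(p,u)$ is listed with probability $\rho w(p,u)/M$. All pairs use the same $s$, so Lemma 6 gives, for each closed $Z$,

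$$\Pr(\text{an arc leaving }Z\text{ is added})\le\rho\,\delta(Z)/M. \tag{4}$$

**Lemma 7.** *Each element makes at most $3\tau$ moves. The expected number of evaluations is $O(1+|U|\tau\log n)$.*

*Proof.* The ceiling is at most $\tau$, so an element makes at most $\tau$ down-moves and $2\tau$ up-moves. For a prefix $P$, the sum $m(P)=a(P)-F(P)$ costs $O(1)$ evaluations. Hence binary search samples the move with $O(\log n)$ evaluations.

To list the pairs, take a balanced binary tree over the ordering, and give each interval its total $m$-weight. Below the leaf $p$, attach a balanced binary tree over its predecessors, weighted by $w(p,\cdot)$. Each node weight costs $O(1)$ evaluations. Expand a node only if its weight exceeds $s$. By (3), weights do not increase along a downward path, so all required pairs are found. The weights at each depth sum to at most $M$. The expected number of expanded nodes is therefore $O(\rho\log n)$. □

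#### 2.4.2 Auxiliary theorems

The next lemma shows that a small attracted set rarely runs out of moves. For an intact attracted set $X$, define

$$\sigma=\begin{cases}\delta(X_R)&\text{if }C\subseteq X,\\ -y(X_R)&\text{otherwise.}\end{cases}$$

Lemma 5 gives $\delta(X_R)\le\sigma\le-y(X_R)$. Below, all quantities in a sum over steps are evaluated at the start of the step.

**Lemma 8.** *Let $X$ be attracted with $|X|\le k$. Let $T$ be a stopping time such that $X$ is intact at the start of every step $t\le T$. Suppose that*

$$\mathbb E\sum_{t\le T}\sigma/M\le kL/\theta.$$

*Then, with probability at least $1-3/L$, these steps add no arc leaving $X$, and no element of $X$ reaches $d_u=\tau$ in them.*

*Proof.* By (4), an arc leaving $X$ is added with probability at most $\rho kL/\theta=1/L$. By Markov's inequality,

$$\sum_{t\le T}\sigma/M\le kL^2/\theta \tag{5}$$

except with probability $1/L$.

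Fix $p,u\in X$. Once $(p,u)$ is listed, its weight is zero in all later steps. The probability that its conditional listing probabilities accumulate to more than $L$ without a listing is at most $e^{-L}$. Each of them is at most 1. Therefore

$$\sum_{t\le T}w(p,u)/M\le(L+1)/\rho \tag{6}$$

except with probability $e^{-L}$. Here weights involving a decided element are zero.

Now fix $p\in X$. Say that a *change* occurs when $\operatorname{cl}(p)$ gains an element, $K_p$ gains an element, or an element of $X$ is accepted. There are at most $3k$ changes while $X$ is intact. Call a step *clean* if $p$ has been refreshed, with no change since its last refresh. Every move of $p$ refreshes it, so $p$ moves in at most $3k+1$ steps that are not clean.

Consider a clean step with $p\in R$ and $a_p>0$. The surplus $e(K_p)$ was zero after the last refresh. Since then, $K_p$, $\operatorname{cl}(p)$ and $X_R$ have stayed the same, $a(K_p)$ has not increased, and only elements outside $X$ have been accepted. If $C\subseteq X$, the surplus is thus still zero.

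Otherwise, write $F(X_R)=h(C\cup X_R)-h(C)$ as the sum of three increments of $h$, obtained by adding $\operatorname{cl}(p)\setminus K_p$, then $K_p$, then the rest of $X_R$. Enlarging $C$ cannot increase any of them. The surplus is at most the decrease of the second increment since the refresh. It is therefore at most the decrease of $F(X_R)$. At the refresh $F(X_R)$ was nonpositive, so $e(K_p)\le-F(X_R)$.

In both cases $e(K_p)+\delta(X_R)\le\sigma$. By (3) and Lemma 6,

$$m_p\le\sigma+\sum_{u\in X}w(p,u).$$

Under (5) and (6), the conditional probabilities of an up-move of $p$, summed over clean steps with $a_p>0$, are at most

$$kL^2/\theta+k(L+1)/\rho\le2k^2L^3/\theta=0.4\,\tau.$$

Let $I$ count these up-moves, and let $Q$ be the running sum of their conditional probabilities. Then $\exp(I-(e-1)Q)$ is a supermartingale. Hence the probability that $Q\le0.4\tau$ and $I\ge0.8\tau+L$ is at most $e^{-L}$. Outside the exceptional events, $p$ makes fewer than $0.8\tau+L+3k+1<0.96\tau$ up-moves while $a_p>0$.

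Suppose that $p$ makes a $\tau$-th down-move. Then $a_p>0$ up to that move, because $a_p$ never increases. The floor is at least $-0.04\tau$, so $p$ has made at least $0.96\tau$ up-moves, a contradiction. The total exceptional probability is at most $2/L+(k^2+k)e^{-L}\le3/L$. □

**Proposition 9.** *Fix $X\subseteq U$ with $|X|\le k$. With probability at least $1-5/L$, mode Separate returns a set containing $X$ if $X$ is attracted, and a set disjoint from $X$ if $X$ is repelled.*

*Proof.* We use a two-sided exponential potential of the kind familiar in online learning. For integers $x$, put $\psi(x)=q^x+q^{-x}$ if $x\ge0$, and $\psi(x)=2$ otherwise. Then

$$\psi(x-1)+\beta\psi(x+1)\le\psi(x+1)+\beta\psi(x-1)\le2\psi(x). \tag{21'}$$

The first inequality holds because $\psi$ is nondecreasing. For $x\ge1$, the second follows from $\psi(x+1)+\psi(x-1)=(2+\theta^2/q)\psi(x)$ and $\psi(x)\le q\psi(x-1)$. For $x\le0$, it follows by substitution.

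Let $\Psi_u^\pm=\beta^{d_u}\psi(\pm x_u)$ and $z_u^\pm=\max\{\pm z_u,0\}$. An up-move changes $\Psi_u^+$ by $\theta z_u^+$ and $\Psi_u^-$ by $-\theta z_u^-$. By the displayed inequalities, the change under a down-move is at most the negative of the change under an up-move. Thus

$$\mathbb E\,\Delta\Psi_u^+\le-\theta z_u^+y_u/M,\qquad \mathbb E\,\Delta\Psi_u^-\le\theta z_u^-y_u/M.$$

Let $T$ be the first step after which $X$ is not intact, or the last step if there is none.

*Attracted case.* The vector $z^-$ is a nonnegative combination of indicators of suffixes. By Lemma 5(a), $\sum_{u\in X}\Psi_u^-$ is a supermartingale up to $T$. It starts at no more than $2k$, and it is at least $2^L/4$ if an element of $X$ reaches the floor. This happens with probability at most $8k2^{-L}\le1/L$. Moreover,

$$\mathbb E\sum_{t\le T}\sigma/M\le\mathbb E\sum_{t\le T}-y(X_R)/M=\mathbb E\sum_{u\in X}x_u(T)\le kL/\theta.$$

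So Lemma 8 applies. While $X_R$ is closed, a rejection started outside $X$ cannot affect $X$. Hence $X$ stays intact with probability at least $1-4/L$. At termination $M=0$, which forces $y=0$. Lemma 5(a) then gives $X_R=\emptyset$, so $X\subseteq C$.

*Repelled case.* The vector $z^+$ is a nonnegative combination of indicators of prefixes. By Lemma 5(b), $\sum_{u\in X}\Psi_u^+$ is a supermartingale up to $T$. As above, an element of $X$ reaches the ceiling with probability at most $1/L$. By (4) and Lemma 5(b), an arc enters $X$ with probability at most

$$\rho\,\mathbb E\sum_{t\le T}y(X_R)/M=-\rho\,\mathbb E\sum_{u\in X}x_u(T)\le\rho kL/\theta=1/L.$$

If neither event occurs, no element of $X$ is accepted. □

**Proposition 10.** *If $X$ is attracted and $|X|\le k$, then with probability at least $1-5/L$, mode Minimize returns a set $A$ with $h(A)\le h(X)$.*

*Proof.* Let $T$ be the first step that records a set of value at most $h(X)$, or after which $X$ is not intact or $C\not\subseteq X$. If there is none, let $T$ be the last step. At the start of each step $t\le T$, we have $F(X_R)=h(X)-h(C)$ and $\sigma=\delta(X_R)$.

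Put $\gamma=\max\{0,F(X_R)-\min_PF(P)\}$, where $P$ ranges over prefixes. We first show that

$$\mathbb E\sum_{t\le T}\gamma/M\le1. \tag{7}$$

Suppose $\gamma>0$, and let $P^*$ be a minimizing prefix. Let $P'$ be the longest prefix of $P^*$ with $F(P')\ge F(X_R)$. It exists because $F(X_R)\le0$. By Lemma 4, an up-move of any element of $P^*\setminus P'$ records a set of value below $h(X)$. Also $m(P^*\setminus P')\ge F(P')-F(P^*)\ge\gamma$. Thus the step is step $T$ with conditional probability at least $\gamma/M$, which proves (7).

In this mode, an up-move multiplies $z_u$ by $1+\theta$ and a down-move multiplies it by $1-\theta$. Define

$$\Omega=\sum_{J\subseteq U,\ |J|\le k+1}\ \prod_{u\in J}z_u,\qquad \Phi=\ln\Omega-\sum_{u\in X}\ln z_u.$$

Then $\Phi\ge0$, and $\Phi\ge\ln z_u$ for every $u\notin X$.

Let $\pi_u\in[0,1]$ be the fraction of $\Omega$ contributed by sets containing $u$. Exchanging two elements in these sets shows that $z_u\ge z_v$ implies $\pi_u\ge\pi_v$. The level sets of $\pi$ in $R$ are therefore prefixes, and

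$$\sum_{u\in R}\pi_uy_u=\int_0^1y(\{u\in R:\pi_u>s\})\,ds\ge F(X_R)-\gamma.$$

A move of $u$ multiplies $\Omega$ by $1\pm\theta\pi_u$. We use $\ln(1+s)\le s$ for $\Omega$, and $\ln(1\pm\theta)\ge\pm\theta-\theta^2$ for the keys. This gives

$$\mathbb E\,\Delta\Phi\le-\theta\,\delta(X_R)/M+\theta\gamma/M+\theta^2\Pr(\text{an element of }X\text{ moves}).$$

Elements of $X$ make at most $3k\tau$ moves in total. Summing and using (7),

$$\mathbb E\,\Phi(T)+\theta\,\mathbb E\sum_{t\le T}\sigma/M\le(k+1)\ln(n+1)+\theta+3k\le kL. \tag{8}$$

There are three exceptional events up to step $T$.

- By (8), Lemma 8 applies. Its conclusion fails with probability at most $3/L$.
- If an element $u\notin X$ reaches the ceiling, then $\Phi(T)\ge\ln z_u\ge2kL^2\ln2-\ln4\ge kL^2$. By (8), this has probability at most $1/L$.
- If an element of $X$ reaches the floor, then $\sum_{u\in X}x_u\le-2k^2L^2/\theta$, since the others are at or below the ceiling. This sum has nonnegative drift by Lemma 5(a), and its martingale part has variance at most $3k\tau$. Kolmogorov's inequality bounds the probability by $3/(4k^3L^4)\le1/L$.

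Outside these events, $X$ stays intact and $C\subseteq X$ through step $T$. So either step $T$ records a set of value at most $h(X)$, or the algorithm terminates. In the latter case Lemma 5(a) gives $C=X$, and this set is recorded. □

### 2.5 Searching for small cuts

**Proposition 11.** *Let $g$ be admissible, let $|S|=n\ge2$, and fix $c>0$. For any integer $k\ge1$, there is a procedure that returns a cut of $S$ whose value is at most $\kappa_k(S)$ with probability at least $1-N^{-c}$. It uses $\tilde O(nk^4)$ evaluations in expectation.*

We call this procedure a *$k$-search*. Both sides of the returned cut may be larger than $k$.

*Proof.* We may assume $k\le n/2$. Among the nonempty sets of size at most $k$ that minimize $g_S$, fix an inclusion-minimal one, $X$. Then

$$g_S(X)<g_S(A)\qquad\text{for all }\emptyset\ne A\subsetneq X. \tag{9}$$

One trial takes a parameter $j\in\{0,\dots,\lceil\log_2k\rceil\}$. It uses the terminal labeling of Li and Panigrahi [3].

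1. Make each element of $S$ a terminal independently with probability $2^{-j}$. Abandon the trial if there are fewer than two terminals. Let $U$ be the set of nonterminals.
2. Give the terminals distinct labels of $\lceil\log_2n\rceil$ bits. For each bit, let $T_1$ and $T_0$ be the terminals with value 1 and 0, and run mode Separate on $h(A)=g_S(T_1\cup A)$, $A\subseteq U$.
3. Give each $u\in U$ the label whose bits say whether $u$ was accepted in the corresponding runs. Let $U_v$ consist of the nonterminals with the same label as terminal $v$.
4. For each terminal $v$, run mode Minimize on $A\mapsto g_S(A+v)$, $A\subseteq U_v$. Keep the returned set, with $v$ added, as one side of a candidate cut.

The sets $U_v$ are disjoint. By Lemma 7, a trial costs $\tilde O(nk^4)$ evaluations in expectation.

Take $j=\lceil\log_2|X|\rceil$. The set $X$ contains exactly one terminal $v$ with probability at least $1/(2e)$. Independently, there is a terminal outside $X$ with probability at least $1-e^{-1/2}$. Condition on a terminal set with both properties.

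If $v\in T_1$ and $A\subsetneq X-v$, then submodularity and (9) give

$$g_S(T_1\cup X)-g_S(T_1\cup A)\le g_S(X)-g_S(A+v)<0.$$

So $X-v$ is attracted. If $v\in T_0$, symmetry gives $h(U\setminus A)=g_S(T_0\cup A)$, and the same inequality shows that $X-v$ is repelled. If the conclusion of Proposition 9 holds for every bit, then $X-v\subseteq U_v$. By (9), this set is attracted in step 4, where Proposition 10 applies.

The total failure probability of these runs is at most $(\lceil\log_2n\rceil+1)\cdot5/L\le1/2$. The trial therefore succeeds with constant probability. Run $O(\log N)$ trials for every $j$, and return the best candidate. If all trials are abandoned, return any cut. □

### 2.6 Searching for complexes

#### 2.6.1 Only records need to be exact

Consider a binary tree obtained by cutting $V$ recursively into single elements. For an internal node $S$, let $c(S)$ be the value of its cut. Let $b(S)$ be the maximum of 0 and the cut values at its proper ancestors. The node is a *record* if $c(S)>b(S)$. The following lemma relaxes Theorem 8 of [1].

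**Lemma 12.** *If every record is cut at an MIP, then the complexes are exactly the records.*

*Proof.* Let $|S'|\ge2$, and let $S$ be the lowest node containing $S'$. The cut of $S$ separates $S'$, so monotonicity gives $\kappa(S')\le c(S)$.

If $S$ is a record and $S'\supsetneq S$, the lowest node containing $S'$ is a proper ancestor of $S$. Hence $\kappa(S')\le b(S)<\kappa(S)$. Also $\kappa(S)>b(S)\ge0$, so $S$ is a complex.

Conversely, let $S'$ be a complex. Among the nodes containing it, choose the highest node $S$ with maximum cut value. Then $c(S)\ge\kappa(S')>0$, so $S$ is a record. Thus $\kappa(S)\ge\kappa(S')$, and Definition 2 forces $S=S'$. □

#### 2.6.2 Checking a sequence of cuts

A *run* from $(S_0,b_0)$ is a sequence $S_0\supset S_1\supset\dots\supset S_m$ in which step $i$ removes a smaller side of a cut of $S_{i-1}$. Let $c_i$ be the value of that cut, and put $b_i=\max\{b_{i-1},c_i\}$. Step $i$ is a record if $c_i>b_{i-1}$.

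The run is *$k$-sound* if $c_i\le\kappa_k(S_{i-1})$ at every record. It is *$k$-tight* if

$$|S_0\setminus S_{m-1}|<k\le|S_0\setminus S_m|.$$

An $\infty$-search means a global search.

**Lemma 13.** *Let $k<k'\le\infty$. Given a $k$-sound, $k$-tight run, $O(\log(k+1))$ correct $k'$-searches suffice to obtain a $k'$-sound run from the same start that removes at least $k$ elements.*

*Proof.* Let the records be $i_1<\dots<i_r$, where $r\le k$. Call record $i$ *refuted* if its $k'$-search, on $S_{i-1}$, returns a cut of value below $c_i$. Binary search finds $j\in\{0,\dots,r\}$ such that:

- $j=0$, or $i_j$ is not refuted;
- $j=r$, or $i_{j+1}$ is refuted.

This does not require refutation to be monotone in the index.

Suppose $j\ge1$. We claim that every record $i\le i_j$ satisfies $c_i\le\kappa_{k'}(S_{i-1})$. Otherwise $S_{i-1}$ has a cut of value below $c_i$ with a side of size at most $k'$. By $k$-soundness, both sides have more than $k$ elements. Fewer than $k$ elements are removed before step $i_j$, so both sides meet $S_{i_j-1}$. Monotonicity gives $\kappa_{k'}(S_{i_j-1})<c_i\le c_{i_j}$. Then $i_j$ would be refuted, a contradiction.

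If $j=r$, keep the run. Otherwise replace step $i_{j+1}$ by the refuting cut, and discard the later steps. The new cut has value at most $\kappa_{k'}(S_{i_{j+1}-1})$, so the new run is $k'$-sound. Both sides of that cut have more than $k$ elements, by $k$-soundness of the old run. □

We call this operation an *upgrade*. If a refuting cut has a side of size at most $k$, an earlier search has erred, and we abort.

**Algorithm 2.** For a power of two $k$, the procedure $\mathrm{Run}(S,b,k)$ returns a $k$-sound, $k$-tight run.

- If $k=1$, evaluate all singleton cuts and take the best.
- If $k\ge2$, call $\mathrm{Run}(S,b,k/2)$ and upgrade the result with $k'=k$. If fewer than $k$ elements have been removed, repeat this once from the final set and threshold, and concatenate the two runs. Keep the shortest initial part that removes at least $k$ elements.

The procedure $\mathrm{Split}(S,b)$ does nothing if $n=|S|=1$. Otherwise:

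1. Let $K$ be the largest power of two with $K\le n^{1/4}$.
2. Call $\mathrm{Run}(S,b,K)$ and upgrade the result with $k'=\infty$.
3. Add the cuts of this run to the tree. Call $\mathrm{Split}(S_{i-1}\setminus S_i,b_i)$ for every $i$, and call $\mathrm{Split}(S_m,b_m)$.

By induction, every set examined inside $\mathrm{Run}(S,b,K)$ has lost fewer than $2K$ elements of $S$. For $K\ge2$ we have $n\ge K^4\ge2K+2$, so each such set has a cut.

## 3 Results

### 3.1 Correctness and number of evaluations

**Theorem 14.** *Let $g$ be an admissible loss on $N$ elements, given by an exact evaluation oracle. With probability at least $1-1/N$, the records produced by $\mathrm{Split}(V,0)$ are exactly the complexes, and their cuts are MIPs. In expectation, the algorithm uses $\tilde O(N^{11/4})$ evaluations and polynomially many exact arithmetic operations, comparisons and uniform random draws.*

*Proof.* The algorithm makes polynomially many searches. Choose their error probabilities so that all are correct with probability at least $1-1/N$. Then, by Lemma 13, every run added to the tree is $\infty$-sound. All records are therefore cut at MIPs, and Lemma 12 gives correctness.

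Let $E(k)$ bound the expected cost of $\mathrm{Run}$ with parameter $k$ on at most $n$ elements. We have $E(1)\le n$. By Proposition 11 and Lemma 13,

$$E(k)\le2E(k/2)+\tilde O(nk^4).$$

Thus $E(K)=\tilde O(nK^4)=\tilde O(n^2)$. The final upgrade uses $O(\log n)$ global searches. One call to $\mathrm{Split}$, excluding its recursive calls, therefore costs $\tilde O(n^2)$.

Unless it aborts, this call divides $S$ into parts of sizes $n_1,n_2,\dots$. The remaining set has at most $n-K$ elements, and each removed piece has at most $n/2\le n-K$. Since $K>n^{1/4}/2$,

$$\sum_jn_j^{11/4}\le n(n-K)^{7/4}\le n^{11/4}-Kn^{7/4}\le n^{11/4}-\tfrac12n^2.$$

Summing over the recursion shows that the squared input sizes of all nontrivial calls total $O(N^{11/4})$. This proves the evaluation bound. Each step of Algorithm 1 needs only sorting, reachability computations and polynomially many arithmetic operations. □

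The main complexes are the records with no record below them. Reading them off needs no further evaluations.

### 3.2 An application to stochastic interaction

Stochastic interaction is among the measures for which [1] gives no guarantee. It is admissible if the past states are independent and we condition on the past of the elements outside the subsystem.

Let $\xi_v$ and $\eta_v$ be the past and present states of element $v$. Assume that they are finite-valued, or jointly nondegenerate Gaussian. With $H$ denoting entropy, define

$$g(A;B)=H(\eta_A\mid\xi_{V\setminus B})+H(\eta_B\mid\xi_{V\setminus A})-H(\eta_{A\cup B}\mid\xi_V).$$

**Proposition 15.** *If the past states $\xi_v$ are mutually independent, this loss is admissible. Hence Theorem 14 applies to it.*

*Proof.* Symmetry is clear. We have

$$g(A;B)=I(\eta_A;\xi_B\mid\xi_{V\setminus B})+I(\eta_B;\xi_A\mid\xi_{V\setminus A})+I(\eta_A;\eta_B\mid\xi_V),$$

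and each term is nondecreasing in $A$ and in $B$. For $A\subseteq S$, independence gives

$$H(\eta_A\mid\xi_A,\xi_{V\setminus S})=H(\eta_A,\xi_A\mid\xi_{V\setminus S})-\sum_{v\in A}H(\xi_v),$$

which is submodular in $A$. The function $g_S(A)$ is the sum of this expression for $A$ and for $S\setminus A$, minus a constant. □

The submodularity argument is of the same kind as that for cut values of relay networks with independent inputs [13].

## 4 Discussion

We have shown that all complexes of an admissible loss can be found with $\tilde O(N^{11/4})$ expected evaluations. This improves the bound $O(N^4)$ of [1], and it improves by a polynomial factor the bound $\tilde O(N^3)$ obtained by using the MIP algorithm of [4, 7] inside HPC.

The result has three limitations. First, the algorithm is randomized and has a small probability of error, whereas HPC is deterministic. Second, we count evaluations of the loss. We have not optimized the other operations, and the logarithmic factors are large, so we claim no practical speedup for systems of a few hundred elements. Third, the oracle must be exact. For data analysis, the theorem concerns the complexes of the fitted distribution.

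We do not know whether the exponent $11/4$ is optimal. By the argument of Section 3.1, a $k$-search with $\tilde O(nk^\alpha)$ evaluations, for $\alpha\ge1$, would give $\tilde O(N^{3-1/\alpha})$ in total. Reaching $\alpha=1$ would make the whole hierarchy as cheap, up to logarithmic factors, as one global search.
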